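\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\rh}{\mathbf{h}}
\newcommand{\avg}{\textsc{Averaging}}

\title{\textbf{Stepwise Eigenvectors in the Bulk:\\ Exact Community Detection in Irregular Random Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transition matrix of a volume-regular graph has eigenvectors that are constant on each community. Becchetti, Cruciani, Pasquale and Rizzo used the \avg{} dynamics to find the communities when these ``stepwise'' eigenvectors are the leading ones. When the communities are weak, the stepwise eigenvectors lie in the bulk of the spectrum, and what matters is whether other eigenvectors share their eigenvalues.

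We study this question for random volume-regular graphs with prescribed, bounded, unequal degrees, all at least three. We prove that, with probability tending to one, a fixed number has only stepwise eigenvectors, unless the graph contains, or nearly contains, one explicit combinatorial obstruction. If there is no such obstruction, every node identifies its community exactly from its own values in a linear number of rounds of the \avg{} dynamics, with no spectral gap. Some hypothesis is needed: very unequal degrees can make recovery impossible. For a single community we obtain a criterion, sharp except in a borderline case, for a random graph with given degrees to have an invertible adjacency matrix. This extends the theorem of Huang and M\'esz\'aros to irregular graphs.
\end{abstract}

\section{Introduction}

Spectral methods look for the communities of a graph in a few leading eigenvectors of an associated matrix~\cite{vL07,PSZ17}. In some cases these eigenvectors need not be computed. In the \avg{} dynamics of~\cite{BCNPT17}, nodes start from random signs and repeatedly replace their value by the average of their neighbors' values. On suitably regular graphs with two communities, the direction in which a node's value moves soon reveals its side.

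Becchetti, Cruciani, Pasquale and Rizzo~\cite{BCPR19} isolated the structure behind this phenomenon. A graph is \emph{volume-regular} with respect to a partition $V_1,\dots,V_k$ if the fraction of a node's edges that lead to $V_j$ depends only on the node's community. Degrees may vary, even within a community. These are exactly the graphs whose transition matrix has $k$ independent \emph{stepwise} eigenvectors, that is, eigenvectors that are constant on each $V_i$. Their recovery theorem assumes that these eigenvectors come first in the spectrum and are followed by a gap. The broader question they raise is how much one can learn about a graph by watching the power method evolve.

Volume regularity does not say where the stepwise eigenvectors are. For weak communities they lie in the bulk, with $\Omega(n)$ eigenvalues on either side. They still determine the partition, provided that no other eigenvector has \emph{exactly} the same eigenvalue. Community detection thus becomes a question about the exact rank of a sparse symmetric random matrix. Its simplest instance asks whether a random graph with given degrees has an invertible adjacency matrix. Huang~\cite{Hua21} and M\'esz\'aros~\cite{Mes20} proved that random regular graphs do. For bounded unequal degrees, which volume regularity is designed to allow, the rank was, to our knowledge, known only up to $o(n)$.

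\subsection{Our contributions}
We consider uniformly random volume-regular graphs with degrees between $\dmin\ge3$ and a constant $\Delta$.
\begin{itemize}
\item We identify why a fixed number $\lambda$ can have eigenvectors that are not stepwise. A $\lambda$-\emph{forest} is an induced forest all of whose trees have eigenvalue $\lambda$. If it has more trees than outside neighbors, it supports an eigenvector. Our main result (Theorem~\ref{thm:main}) is a converse: if in every $\lambda$-forest the neighbors outnumber the trees by a factor $1+\eta$, then with probability tending to one all eigenvectors of $\lambda$ are stepwise.
\item Under this condition the \avg{} dynamics, with a new labeling rule, recovers all communities exactly, wherever their eigenvalues lie (Theorem~\ref{thm:rec}). For $\lambda\ne0$ the condition holds whenever $\Delta<\dmin+(\dmin-2)\lceil\lambda^2\dmin^2\rceil$.
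\item For $\lambda=0$ we give an explicit criterion in terms of the degree distribution, which is sharp except in a borderline case (Theorem~\ref{thm:zero}). For instance, a random graph with any fixed proportions of degrees $3$, $4$ and $5$ is invertible with probability tending to one.
\item We show that irregularity is a real obstacle. For two communities and degrees $5$ and $\Delta$, with $\Delta$ large, no algorithm recovers the partition (Theorem~\ref{thm:neg}).
\end{itemize}

The labeling rule is anonymous and does not use $n$. The price of dispensing with a gap is that it needs $2n$ rounds, exact arithmetic, and the eigenvalues of the $k\times k$ matrix of edge fractions. Its total running time is polynomial.

The proofs for regular graphs bound the expected size of the kernel modulo a large prime $p$. With unequal degrees this cannot work. For degrees $3$ and $4$, say, the graph has a linear-size bipartite component with unequal sides with probability $e^{-O(n)}$, and then the kernel has $p^{\Omega(n)}$ elements. So the expectation is exponentially large. We show instead that, in a \emph{typical} graph, every kernel vector either looks uniformly random or is nearly determined by the local structure of the graph. We exclude the second kind by switching edges, and we count only the first.

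\subsection{Further related work}

\paragraph{Equitable block models.}
When all nodes of a community have the same degree, the partition is called equitable. Brito et al.~\cite{BDGHT16} recover two equitable communities efficiently when their eigenvalue is outside the bulk. Barucca~\cite{Bar17} proposed to look for the stepwise eigenvector inside the bulk, and gave numerical evidence that this succeeds. Bandeira et al.~\cite{BBKMW21} note that exact eigenvalues make detection easy, and conjecture that a little noise makes it hard. None of these works allows unequal degrees within a community.

\paragraph{The rank of sparse random matrices.}
The limit of the rank divided by $n$, for graphs with given degrees, follows from~\cite{BLS11,ATV13}. Coja-Oghlan et al.~\cite{CGHLMR24} give a full rank condition for rectangular matrices with no symmetry. Ferber et al.~\cite{FKSS23} prove invertibility for cores of Erd\H{o}s--R\'enyi graphs, using the presence of nodes of large degree. For recent work on regular graphs see~\cite{Sing26}.

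\paragraph{Sources of the techniques.}
Counting modulo $p$ with a local limit theorem is the method of~\cite{Hua21,Mes20}. The entropy inequality (T3) below goes back to Bowen~\cite{Bow10} and to Backhausz and Szegedy~\cite{BS18}; see~\cite{BBS22} for Galton--Watson trees. Forests are known to govern the point spectrum of infinite trees~\cite{Aom91,Sal20,BGM22}. Lemma~\ref{lem:HN} is the Harder--Narasimhan construction~\cite{HN75} applied to entropy, and testing an inequality on subspaces is familiar from Brascamp--Lieb theory~\cite{BCCT08}. Section~\ref{sec:zero} uses the recursion of~\cite{BLS11,BLS13}. Fitting a linear recurrence to a node's values was used for consensus in~\cite{SH07}.

\subsection{Roadmap}
Section~\ref{sec:pre} defines the model and the labeling rule. Section~\ref{sec:forest} connects forests, subspaces and entropy. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:zero} treats the eigenvalue zero, and Section~\ref{sec:neg} gives the impossibility result. Section~\ref{sec:out} lists what remains open.

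\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
For a graph $G=(V,E)$ on $n$ nodes, $d_v$ is the degree of $v$, $\bar d$ the average degree, and $\vol(S)=\sum_{v\in S}d_v$. We write $W$ for the adjacency matrix, $D$ for the diagonal matrix of degrees, and $P=D^{-1}W$. The matrix $P$ is self-adjoint for the inner product $x^\intercal Dy$, and $\Pi_\lambda$ is the orthogonal projection on its $\lambda$-eigenspace. The set $\partial S$ consists of the nodes outside $S$ that have a neighbor in $S$. Shannon entropy is denoted by $H$. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to $1$.

\subsection{Random volume-regular graphs}

\begin{definition}[The model]
Fix an irreducible stochastic $k\times k$ matrix $\hP$, the \emph{lumped matrix}. Fix a set $\mathcal A$ of \emph{classes} $(i,d)$, with $3\le d\le\Delta$ and $d\hP_{ij}\in\Z$ for all $j$, in which every $i\in[k]$ occurs. Fix positive rationals $(\rho_\alpha)_{\alpha\in\mathcal A}$ with sum $1$. There are $\rho_\alpha n$ nodes of class $\alpha$. A node of class $(i,d)$ lies in $V_i$ and has degree $d$. We require that $M_{ij}:=\vol(V_i)\hP_{ij}$ be symmetric, and $n$ ranges over the integers for which the class sizes are integers and every $M_{ii}$ is even. The graph $G$ is uniform among the simple graphs in which each node of class $(i,d)$ has $d\hP_{ij}$ neighbors in $V_j$, for all $j$.
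\end{definition}

On stepwise vectors $P$ acts as $\hP$. For $k=1$ we get the uniform random graph with given degrees.

We analyze $G$ through the \emph{pairing model}. A node of class $(i,d)$ carries $d\hP_{ij}$ half-edges of \emph{type} $(i,j)$, numbered in a way that depends only on the class. Half-edges of type $(i,j)$ are matched uniformly with those of type $(j,i)$. We write $v(h)$ for the node of $h$ and $\bar h$ for its partner. By Theorem~\ref{thm:pairing}, a.a.s.\ statements pass from this model to $G$.

\subsection{Averaging dynamics}
Algorithm~\ref{alg} keeps the initialization and update of~\cite{BCNPT17} and changes only the labels.

\begin{algorithm}[ht]
\caption{\avg{} dynamics with recurrence labeling}\label{alg}
\begin{description}
\item[Initialization:] Each node $u$ draws $x^{(0)}(u)\in\{-1,1\}$ uniformly and independently.
\item[Averaging:] In round $t\ge1$, it sets $x^{(t)}(u)$ to the mean of $x^{(t-1)}$ over its neighbors.
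\item[Labeling:] It finds a monic rational polynomial $q(z)=\sum_sq_sz^s$ of least degree such that $\sum_sq_sx^{(j+s)}(u)=0$ for $0\le j\le t-\deg q$. If $q$ has a repeated root, the label is $0$. Otherwise let $r(z)=\sum_sr_sz^s$, with $\deg r<\deg q$, equal $1$ at the roots of $q$ that are eigenvalues of $\hP$, and $0$ at the other roots. The label is $\sum_sr_sx^{(s)}(u)$.
\end{description}
\end{algorithm}

The values have $O(t)$ bits. The polynomial $q$ is found by linear algebra over $\mathbb Q$, and $r$ by Euclid's algorithm from $q$ and the characteristic polynomial of $\hP$. So labeling takes time polynomial in $t$.

\begin{lemma}[What a node computes]\label{lem:label}
For $t\ge2n-1$, the label of $u$ is $\sum_\lambda(\Pi_\lambda x^{(0)})(u)$, where $\lambda$ ranges over the distinct eigenvalues of $\hP$.
\end{lemma}
\begin{proof}
Put $a_\lambda=(\Pi_\lambda x^{(0)})(u)$, so that $x^{(s)}(u)=\sum_\lambda a_\lambda\lambda^s$, with $\ell\le n$ nonzero coefficients. The polynomial $\prod_{a_\lambda\ne0}(z-\lambda)$ satisfies the conditions on $q$. Any polynomial $q$ of degree at most $\ell$ that satisfies them has $\sum_\lambda a_\lambda q(\lambda)\lambda^j=0$ for $0\le j<\ell$. By Vandermonde's determinant it vanishes wherever $a_\lambda\neq0$. Hence $q$ is this product, and the label is $\sum_\lambda r(\lambda)a_\lambda$.
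\end{proof}

\subsection{Typical pairings}
The \emph{branch} $B_R(h)$ records what lies beyond $h$, up to depth $R$. Formally, $B_0(h)$ is the type of $h$, and $B_{R+1}(h)$ lists the class of $v(\bar h)$, the number of $\bar h$, and $B_R(g)$ for the other half-edges $g$ of $v(\bar h)$. The \emph{view} $\Gamma_R(v)$ of a node consists of its class and the branches $B_R(h)$ of its half-edges. The view of a half-edge is $\Gamma_R(h)=(B_R(h),B_R(\bar h))$. We drop the subscript when $R=\infty$. Note that $\Gamma(h)$ carries the same information as $\Gamma(v(h))$ together with the number of $h$.

A \emph{random branch} of type $(i,j)$ is generated by taking the class and number of a uniform half-edge of type $(j,i)$, and continuing independently along the other half-edges of its node. Throughout, $o$ is a uniform node and $\rh$ a uniform half-edge. Under the \emph{limit law}, $o$ has class $\alpha$ with probability $\rho_\alpha$ and has independent random branches. Correspondingly, $B(\rh)$ and $B(\bar\rh)$ are independent random branches, given the type of $\rh$.

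\begin{lemma}[Typical pairings]\label{lem:typ}
Let $\gamma=1/(4\Delta+4)$. There are $\delta_1>0$ and sets of \emph{typical} pairings, of probability tending to $1$, with the following properties.
\begin{itemize}
\item[(T1)] If $|S|\le\delta_1n$, then $S\cup\partial S$ spans at most $(1+\gamma)|S\cup\partial S|$ edges. Moreover $S$ has at least $|S|/2$ \emph{unique neighbors}, that is, nodes of $\partial S$ joined to $S$ by exactly one edge.
\item[(T2)] Along any sequence of typical pairings with $n\to\infty$, and for each $R$, the law of $\Gamma_R(o)$ tends to the limit law.
\item[(T3)] Along any such sequence, any colorings $\kappa$ of the half-edges from a fixed finite alphabet satisfy
\[
H\big((\kappa(h),\kappa(\bar h))_{h:\,v(h)=o}\mid\text{class of }o\big)\ \ge\ \frac{\bar d}2\,H\big(\kappa(\rh),\kappa(\bar\rh)\mid\text{type of }\rh\big)-o(1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
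(T1) Let $m=\lceil(1+\gamma)s\rceil$. For small $s/n$, the expected number of $s$-sets that span at least $m$ edges is at most $\binom ns\binom{\Delta^2s^2}m(C/n)^m\le(C'(s/n)^\gamma)^s$. For small $\delta_1$, the sum over $1\le s\le(\Delta+1)\delta_1n$ tends to $0$. Now let $S$ have $u$ unique neighbors. Adding degrees in the graph of the edges that meet $S$ gives $3|S|+2|\partial S|-u\le2(1+\gamma)|S\cup\partial S|$. So $u\ge|S|-2\gamma(\Delta+1)|S|=|S|/2$.

(T2) Explorations of depth $R$ from two random nodes meet a node twice with probability $O(1/n)$. Hence the frequency of each view has the right limiting mean and vanishing variance.

(T3) Consider arrays that give each half-edge an ordered pair of colors, and fix the empirical law of (class, pairs at the node). This fixes both entropies, say $H_1$ and $H_2$, taken in natural units. At most $e^{nH_1}$ arrays have this law. An array comes from a coloring only if each half-edge carrying $(a,b)$ is matched with one carrying $(b,a)$. Let $N_{ab}$ count the half-edges of type $(i,j)$ that carry $(a,b)$. For the matching between $V_i$ and $V_j$, the probability of this event is either $0$ or
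\[
\frac{\prod_{a,b}N_{ab}!}{M_{ij}!}\quad(i\ne j),\qquad
\frac{\prod_{a<b}N_{ab}!\,\prod_a(N_{aa}-1)!!}{(M_{ii}-1)!!}\quad(i=j).
\]
By Stirling's formula, the product over $i\le j$ is at most $n^{O(1)}e^{-n\bar dH_2/2}$. There are $n^{O(1)}$ empirical laws. So a.a.s.\ no coloring has $H_1<\bar dH_2/2-n^{-1/2}$.

Finally, define typical pairings by letting the depth, the accuracy and the alphabet size grow slowly enough with $n$.
\end{proof}

\section{Forests, subspaces and entropy}\label{sec:forest}
In this section $G$ is any simple graph with degrees in $[\dmin,\Delta]$, where $\dmin\ge3$.

\begin{definition}[$\lambda$-forests]
A nonempty set $S\subseteq V$ is a \emph{$\lambda$-forest} if it induces a forest and, for each component $K$, the principal submatrix $P_K$ has eigenvalue $\lambda$. Let $c(S)$ be the number of components. The graph is \emph{$(\lambda,\eta)$-expanding} if $|\partial S|\ge(1+\eta)c(S)$ for every $\lambda$-forest $S$.
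\end{definition}

\begin{lemma}[Basic properties]\label{lem:basic}
\begin{enumerate}
\item A $\lambda$-forest $S$ supports at least $c(S)-|\partial S|$ independent eigenvectors of $P$ with eigenvalue $\lambda$.
\item If $|\lambda|=1$, or if $\Delta<\dmin+(\dmin-2)\lceil\lambda^2\dmin^2\rceil$, then $G$ is $(\lambda,1/\Delta)$-expanding.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take one eigenvector on each component and extend it by zero. These vectors span a space of dimension $c(S)$, in which $Px=\lambda x$ can fail only on $\partial S$.

2. Let $K$ be a component with $s$ nodes. At least $\dmin+(\dmin-2)(s-1)$ edges leave $K$. In particular $P_K$ has spectral radius less than $1$, so there is no $\lambda$-forest when $|\lambda|=1$. The adjacency matrix of a tree has norm at most $\sqrt{s-1}$, so $s-1\ge\lambda^2\dmin^2$. Under the hypothesis, each component therefore sends at least $\Delta+1$ edges to $\partial S$.
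\end{proof}

Fix a real algebraic number $\lambda$ and $\eta\in(0,1]$, and put $L=\lceil4\Delta/\eta\rceil$. We call a prime $p>\Delta$ \emph{good} if some ring homomorphism $\Z[\lambda]\to\F:=\F_p$ keeps nonzero every nonzero number in the following finite list:
\begin{itemize}
\item $\lambda$, and the minors of $\Delta!\,(\hP-\lambda I)$;
\item $\det(W_K-\lambda D')$, for all trees $K$ with at most $L$ nodes and all diagonal matrices $D'$ with entries in $\{3,\dots,\Delta\}$.
\end{itemize}
There are infinitely many good primes (Lemma~\ref{lem:primes}). We fix one, write $\lambda$ also for its image in $\F$, and take entropies to base $p$. The eigenvalue equation at a node of degree $d$ defines the $d$-dimensional space
\[
C_d=\{(x,y_1,\dots,y_d)\in\F^{d+1}:\ y_1+\dots+y_d=\lambda dx\}.
\]
For a node $v$, we view $C_{d_v}$ as a space of functions on $v$ and its neighbors.

A \emph{family} consists of subspaces $U_v\subseteq C_{d_v}$ for the nodes and $U_e\subseteq\F^{\{v,w\}}$ for the edges $e=vw$, such that the restriction of $U_v$ to each incident edge $e$ lies in $U_e$. Its \emph{deficiency} is
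\[
\mathrm{def}=\sum_e\dim U_e-\sum_v\dim U_v.
\]
A node is \emph{full} if $U_v=C_{d_v}$ and all incident $U_e$ have dimension $2$. It is \emph{empty} if $U_v$ and all incident $U_e$ are zero. Otherwise it is \emph{mixed}.

\begin{lemma}[Mixed nodes cost deficiency]\label{lem:def}
If $G$ is $(\lambda,\eta)$-expanding, then every family satisfies $\mathrm{def}\ge c_0\cdot\#\{\text{mixed nodes}\}$, where $c_0=c_0(\Delta,\eta)>0$.
\end{lemma}
\begin{proof}
Call $v$ \emph{live} if $z(v)\ne0$ for some $z\in U_v$. Let $A_v$ be the set of neighbors $w$ such that some $z\in U_v$ has $z(v)=0$ and $z(w)\ne0$. The vectors of $U_v$ with $z(v)=0$ are supported on $A_v$ and have sum zero. Also, $w\in A_v$ implies $\mathbf 1_w\in U_{vw}$. Hence the integers
\[
r_v=[v\text{ live}]+|A_v|-[A_v\ne\emptyset]-\dim U_v,\qquad
s_{vw}=\dim U_{vw}-[w\in A_v]-[v\in A_w]
\]
are nonnegative. Let $S$ be the set of live nodes with $A_v=\emptyset$, and $Z$ the set of nodes that are not live and have $A_v\ne\emptyset$. Summing the definitions gives
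\begin{equation}\label{eq:def}
\mathrm{def}=\sum_es_e+\sum_vr_v+|Z|-|S|.
\end{equation}
If $s_{vw}=0$, then $U_{vw}$ is spanned by $\mathbf 1_w$ (when $w\in A_v$) and $\mathbf 1_v$ (when $v\in A_w$). Therefore
\begin{equation}\label{eq:live}
s_{vw}=0\text{ and }v\text{ live}\quad\Longrightarrow\quad v\in A_w.
\end{equation}
For $v\in S$, the space $U_v$ is spanned by a single vector $z_v$ with $z_v(v)\ne0$. If in addition $s_{vw}=0$, then $z_v(w)=0$, and applying \eqref{eq:live} in both directions shows that $w\in Z$.

Let $K$ be a component of the graph induced on $S$, and let $s(K)$ be the sum of $s_e$ over the edges that meet $K$. Edges inside $K$ have $s_e\ge1$, so $s(K)\ge|K|-1$. Call $K$ \emph{tight} if equality holds. A tight component is a tree, its inner edges have $\dim U_e=1$, and its outgoing edges have $s_e=0$ and so end in $Z$. Along an inner edge $vw$, the restrictions of $z_v$ and $z_w$ are nonzero and proportional. Since $K$ is a tree, we can rescale the $z_v$ so that they agree. They then form a nonzero vector in the kernel of $W_K-\lambda D_K$ over $\F$.

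Because $p$ is good, the tight components with at most $L$ nodes, if any, form a $\lambda$-forest over the reals. So there are at most $|Z|/(1+\eta)$ of them. Each larger one sends more than $L$ edges to $Z$, so there are at most $\Delta|Z|/L$ of those. In total there are at most $(1-\eta/4)|Z|$ tight components. No edge meets two components, so \eqref{eq:def} gives $\mathrm{def}\ge\eta|Z|/4$.

At least $(3|S|-\Delta|Z|)/2$ edges meet $S$ and avoid $Z$, and each has $s_e\ge1$. Thus $|S|\le\frac23\sum_es_e+\frac\Delta3|Z|$. Substituting this in \eqref{eq:def}, we find that $\sum_es_e$, $\sum_vr_v$, $|S|$ and $|Z|$ are all at most a constant times $\mathrm{def}$.

It remains to check that $v$ is not mixed if $r_v=0$, all its edges have $s_e=0$, and neither $v$ nor a neighbor lies in $S\cup Z$. Suppose that $v$ is live. By \eqref{eq:live} each neighbor $w$ has $v\in A_w$, hence is live, hence lies in $A_v$. So $v$ is full. Suppose that $v$ is not live. Then $A_v=\emptyset$, so by \eqref{eq:live} no neighbor $w$ is live, and $A_w=\emptyset$. So $v$ is empty.
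\end{proof}

The next lemma turns statements about dimensions into statements about entropy.

\begin{lemma}[Entropy as an average dimension]\label{lem:HN}
To the law of each random vector $X$ in a finite-dimensional space over $\F$ one can attach subspaces $U_\theta(X)$, $0<\theta<1$, such that
\[
H(X)=\int_0^1\dim U_\theta(X)\,d\theta\qquad\text{and}\qquad\pi\,U_\theta(X)\subseteq U_\theta(\pi X)\ \text{ for every linear map }\pi.
\]
\end{lemma}
\begin{proof}
Put $\varphi(U)=H(X\bmod U)$. The pair $(X\bmod U,\,X\bmod U')$ determines $X\bmod(U\cap U')$, and each of its entries determines $X\bmod(U+U')$. Hence
$\varphi(U)+\varphi(U')\ge\varphi(U\cap U')+\varphi(U+U')$.
So the minimizers of $\varphi(U)+\theta\dim U$ are closed under sums. Let $U_\theta(X)$ be the largest one. The minimum is a piecewise linear function of $\theta$, with derivative $\dim U_\theta(X)$ almost everywhere. It equals $0$ at $\theta=0$. It equals $H(X)$ at $\theta=1$, since $H(X)\le\varphi(U)+\dim U$ with equality at $U=0$. This proves the integral formula.

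Let $U=U_\theta(X)$, $U'=U_\theta(\pi X)$ and $K=\pi^{-1}U'$. Put $r=\dim U-\dim(U\cap K)$, which equals $\dim(U'+\pi U)-\dim U'$. Then
\[
H(\pi X\bmod U')-H(\pi X\bmod(U'+\pi U))=\varphi(K)-\varphi(K+U)\ge\varphi(U\cap K)-\varphi(U)\ge\theta r.
\]
So $U'+\pi U$ is also a minimizer for $\pi X$, and it must equal $U'$.
\end{proof}

\section{Averaging dynamics on random volume-regular graphs}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ be a random volume-regular graph, and fix $\lambda\in\mathbb R$ and $\eta>0$. Then a.a.s.\ either $G$ is not $(\lambda,\eta)$-expanding, or every solution of $Px=\lambda x$ is stepwise.
\end{theorem}

\begin{theorem}\label{thm:rec}
Suppose that, for some $\eta>0$, a.a.s.\ $G$ is $(\lambda,\eta)$-expanding for every eigenvalue $\lambda$ of $\hP$. Then a.a.s.\ the hidden partition is the only partition of $G$ with lumped matrix $\hP$. Moreover, a.a.s.\ Algorithm~\ref{alg} gives each $u\in V_i$, in every round $t\ge2n-1$, the label
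\[
\frac1{\vol(V_i)}\sum_{v\in V_i}d_v\,x^{(0)}(v),
\]
and these $k$ labels are distinct.
\end{theorem}

\begin{remark}[Sharpness]
By Lemma~\ref{lem:basic}, one $\lambda$-forest with $|\partial S|<c(S)-k$ forces an eigenvector that is not stepwise. So the hypothesis of Theorem~\ref{thm:main} is necessary, up to the factor $1+\eta$ and the additive term $k$.
\end{remark}

\begin{remark}[An example inside the bulk]
Take two communities, with $3/5$ of each node's edges inside its own, and any mixture of the degrees $10,15,\dots,40$. The eigenvalues of $\hP$ are $1$ and $1/5$, and Lemma~\ref{lem:basic} applies because $40<10+8\cdot4$. So the communities are recovered exactly, although the bulk extends beyond $0.3$ even for $40$-regular graphs.
\end{remark}

We state three lemmas, deduce the theorems from them, and prove the lemmas in Section~\ref{sec:proofs}. Fix $\lambda$, $\eta$ and a good prime $p$ as in Section~\ref{sec:forest}. A \emph{kernel vector} of a pairing is an $x\in\F^V$ with $\sum_{h:\,v(h)=v}x(v(\bar h))=\lambda d_vx(v)$ for all $v$. The stepwise kernel vectors correspond to $\ker(\hP-\lambda I)$. Since $p$ is good, this space has the same dimension $k_\lambda$ over $\F$ as over $\mathbb R$.

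The \emph{profile} of $x\in\F^V$ is the array $N$ in which $N_\alpha(j,a,b)$ counts the half-edges $h$ that sit at a node of class $\alpha$, point to $V_j$, and have $x(v(h))=a$ and $x(v(\bar h))=b$. For $\alpha=(i,d)$ put $\bar N_\alpha(j,a,b)=\rho_\alpha nd\hP_{ij}/p^2$. We say that $x$ is \emph{$\delta$-balanced} if $\|N-\bar N\|\le\delta n$. We say that $x$ is \emph{$(R,\delta)$-local} if, for some function $F$, the equality $x(v)=F(\Gamma_R(v))$ fails for at most $\delta n$ nodes.

\begin{lemma}[Balanced or local]\label{lem:dich}
For every $\delta>0$ there is $R$ such that, for large $n$, every kernel vector of a simple, typical, $(\lambda,\eta)$-expanding pairing is $\delta$-balanced or $(R,\delta)$-local.
\end{lemma}

\begin{lemma}[Local vectors are stepwise]\label{lem:local}
Fix $R$ and $\delta\le\delta_1/3$. The probability that the pairing is simple and typical, and has an $(R,\delta)$-local kernel vector that is not stepwise, tends to $0$.
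\end{lemma}

\begin{lemma}[Balanced vectors are few]\label{lem:count}
Suppose that $\lambda\ne0$ or that $\hP$ is aperiodic. For small enough $\delta>0$ and large $n$, the expected number of $\delta$-balanced kernel vectors of the random pairing is at most $2p^{k_\lambda}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eta\le1$, and that $\lambda$ is algebraic, since otherwise it is not an eigenvalue. If $\lambda=0$ and $\hP$ is periodic, then $G$ is bipartite, and its larger side shows that it is not $(0,\eta)$-expanding. In all other cases take a good prime $p$, then $\delta\le\delta_1/3$ as in Lemma~\ref{lem:count}, and then $R$ as in Lemma~\ref{lem:dich}.

Suppose that the pairing is simple, typical and expanding, and that $Px=\lambda x$ has a real solution that is not stepwise. Then $W-\lambda D$ has nullity at least $k_\lambda+1$, and reduction modulo $p$ cannot increase the rank. So at least $(p-1)p^{k_\lambda}$ kernel vectors are not stepwise. By Lemmas~\ref{lem:dich} and~\ref{lem:local}, outside an event of probability $o(1)$ they are all $\delta$-balanced. By Lemma~\ref{lem:count} and Markov's inequality, this has probability at most $2/(p-1)$. Conditioning on simplicity multiplies the bound by a constant that does not depend on $p$. Since $p$ can be arbitrarily large, the theorem follows.
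\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
By Theorem~\ref{thm:main}, a.a.s.\ the sum of the eigenspaces of $P$ at the eigenvalues of $\hP$ is the space of stepwise vectors. For any partition with lumped matrix $\hP$, the vectors constant on its parts form a $k$-dimensional subspace of this sum. So the two spaces coincide, and so do the partitions. The orthogonal projection on stepwise vectors takes degree-weighted averages over communities, so Lemma~\ref{lem:label} gives the labels. By Theorem~\ref{thm:LO}, two of them coincide with probability $O(n^{-1/2})$.
\end{proof}

\subsection{Proofs of the three lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dich}]
If the lemma fails, there is a sequence of such pairings, with $n\to\infty$, whose $j$-th member has a kernel vector that is neither $\delta$-balanced nor $(j,\delta)$-local. Let $X=(x,y_1,\dots,y_d)\in C_d$ list the values of this vector at $o$ and its neighbors, and put $X_h=(x,y_h)$. Pass to a subsequence along which the law of $(X,\Gamma_R(o))$ converges for every $R$. This defines a joint law of $X$ and an infinite view $\Gamma$, and $\Gamma$ has the limit law by (T2). We write $H_\Gamma$ for entropy under the conditional law given $\Gamma$.

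In every pairing, $\rh$ and $\bar\rh$ have the same law. In the limit this gives the following \emph{consistency}. Almost surely, the conditional law of $X_h$ is the same, up to swapping coordinates, whether it is computed from the view of $h$ or from that of $\bar h$.

\medskip\noindent\emph{Step 1: a conditional entropy inequality.}
Apply (T3), coloring $h$ by the value at $v(h)$ together with $B_R(h)$. In the limit,
\[
H(X,\Gamma_R(o)\mid\text{class})\ge\tfrac{\bar d}2\,H(X_\rh,\Gamma_R(\rh)\mid\text{type}).
\]
Let $b_{ij}$ be the entropy of a random branch of type $(i,j)$ and depth $R$. By independence of the branches, $H(\Gamma_R(o)\mid\text{class})$ and $\frac{\bar d}2H(\Gamma_R(\rh)\mid\text{type})$ both equal $\sum_{i,j}(M_{ij}/n)b_{ij}$. Subtracting gives $H(X\mid\Gamma_R(o))\ge\frac{\bar d}2H(X_\rh\mid\Gamma_R(\rh))$. Letting $R\to\infty$, martingale convergence yields
\begin{equation}\label{eq:ent}
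\E\Big[\tfrac12\sum_hH_\Gamma(X_h)-H_\Gamma(X)\Big]\le0.
\end{equation}

\noindent\emph{Step 2: the root is not mixed.}
Fix $\theta$, and apply Lemma~\ref{lem:HN} to the conditional laws. We get subspaces $U_\theta(X)\subseteq C_d$ and $U_\theta(X_h)\subseteq\F^2$, with the restriction of the first contained in the second. Together they form a measurable function of $\Gamma$ with finitely many values. For $\varepsilon>0$ and large $R$, its most likely value given $\Gamma_R(o)$ is correct with probability at least $1-\varepsilon$.

In the finite graphs, let each node propose this most likely value, computed from its own view, for itself and its edges. By consistency and (T2), the two proposals for an edge disagree on at most $(O(\varepsilon)+o(1))n$ edges. Put $U_e=\F^2$ on those edges. The result is a family, so Lemma~\ref{lem:def} applies. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$:
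\[
\E\Big[\tfrac12\sum_h\dim U_\theta(X_h)-\dim U_\theta(X)\Big]\ge c_0\,\Prob(\text{the root is mixed at level }\theta).
\]
The integral of the left side over $\theta$ is the left side of \eqref{eq:ent}. So almost surely the root is full or empty at almost every level. Let $\tau=\tau(\Gamma)$ be the measure of the set of levels at which it is full. Lemma~\ref{lem:HN} gives
\[
H_\Gamma(X)=d\tau,\qquad H_\Gamma(x,y_h)=2\tau,\qquad H_\Gamma(x)\ge\tau,
\]
the last because the coordinate $x$ maps $C_d$ onto $\F$.

\medskip\noindent\emph{Step 3: $\tau\in\{0,1\}$.}
The variables $x,y_1,\dots,y_{d-1}$ determine $X$, so
\[
d\tau\le H_\Gamma(x)+\sum_{h<d}H_\Gamma(y_h\mid x)=2(d-1)\tau-(d-2)H_\Gamma(x).
\]
As $d\ge3$, this gives $H_\Gamma(x)=\tau$. By consistency, $\tau$ takes the same value at both ends of an edge, and therefore $H_\Gamma(y_h)=\tau$ too. So $x,y_1,\dots,y_{d-1}$ are independent given $\Gamma$, and
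\[
\tau=H_\Gamma(y_d)\ge H_\Gamma(y_d\mid x,y_3,\dots,y_{d-1})=H_\Gamma(y_1+y_2)\ge H_\Gamma(y_1+y_2\mid y_2)=\tau.
\]
Thus $y_1+y_2$ is independent of $y_2$. If $\tau>0$, then $y_2$ takes at least two values, and the law of $y_1$ is invariant under a nonzero shift. Since $p$ is prime, $y_1$ is uniform and $\tau=1$.

\medskip\noindent\emph{Step 4: $\tau$ is constant.}
Let $h_0=\rh$, and let $h_{s+1}$ be uniform among the half-edges of $v(\bar h_s)$ other than $\bar h_s$. This walk is stationary in every pairing, hence under the limit law, and $\tau$ is constant along it. Approximate $\tau$ by a function of the depth-$R$ view of a half-edge, and evaluate this function at $h_R$. The view $\Gamma_R(h_R)$ depends only on $B(h_0)$ and on the choices of the walk. Letting $R\to\infty$, we see that $\tau$ is almost surely a function of $B(\rh)$. By symmetry it is also a function of $B(\bar\rh)$. These branches are independent given the type, so $\tau$ is a function of the type. Every node of $V_i$ carries every type $(i,j)$ with $\hP_{ij}>0$, and $\hP$ is irreducible. So $\tau$ is constant.

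If $\tau=1$, then $X$ is uniform on $C_d$ given the class. Hence $\|N-\bar N\|=o(n)$, and the vectors are eventually $\delta$-balanced. If $\tau=0$, then $x$ is a function of $\Gamma$. For some $R$ it agrees with a function of $\Gamma_R(o)$ with probability above $1-\delta$, and the vectors are eventually $(R,\delta)$-local. Both cases contradict our choice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Consider a simple typical pairing. For any vector $z$, the vector $(W-\lambda D)z$ is nonzero at each unique neighbor of the support of $z$. So by (T1) a nonzero kernel vector has more than $\delta_1n$ nonzero entries.

Choose $\delta_2\in(0,\delta_1]$ with $(\Delta+1)\delta_2<\min_\alpha\rho_\alpha$. Suppose that a kernel vector $x$ differs from a stepwise vector $s$ on at most $\delta_2n$ nodes. Then each community has a node on whose closed neighborhood $x=s$. So $s$ is a kernel vector, and $x-s=0$. Consequently, if $x$ is not stepwise, then for some $j$:
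\begin{equation}\label{eq:far}
\text{for every }a\in\F,\text{ at least }\delta_2n/k\text{ nodes }v\in V_j\text{ have }x(v)\ne a.
\end{equation}

There are finitely many choices for $j$ and for the function $F$, so we fix both. Let $\mathcal E$ be the set of simple typical pairings with a kernel vector that satisfies \eqref{eq:far} and agrees with $F(\Gamma_R(\cdot))$ outside $\delta n$ nodes. Choose one such vector for each member of $\mathcal E$. We must show that $\Prob(\mathcal E)\to0$.

Fix an integer $m$ and an index $i$ with $\hP_{ij}>0$. Independently of the pairing $G$, select distinct uniform half-edges $h_1,h_1',\dots,h_m,h_m'$ of type $(i,j)$. Obtain $G'$ by exchanging the roles of $h_r$ and $h_r'$ with probability $1/2$, independently for each $r$. Given the selection, $G'$ is uniform in the orbit of $G$ under a group that preserves the law of the pairing. By the Cauchy--Schwarz inequality,
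\[
\Prob(G\in\mathcal E,\ G'\in\mathcal E)\ge\Prob(\mathcal E)^2.
\]
Let $Y$ be the set of endpoints of the $2m$ edges of $G$ that contain a selected half-edge. With probability $1-o(1)$, the balls of radius $8m(\Delta+1)$ around these edges are disjoint trees. Assume this, and assume that $G,G'\in\mathcal E$, with chosen vectors $x,x'$.

We claim that $x=x'$. Let $S$ be the support of $x-x'$. The depth-$R$ views in $G$ and $G'$ differ at $O(1)$ nodes, so $|S|\le2\delta n+O(1)\le\delta_1n$. In $G$, the vector $(W-\lambda D)(x-x')$ vanishes outside $Y$. So all unique neighbors of $S$ lie in $Y$, and (T1) gives $|S|\le8m$. Suppose that $S\ne\emptyset$. In the graph of the edges that meet $S$, take a component containing a unique neighbor. It lies in one of the balls, so it is a tree. It contains a node of degree at least $3$, so it has at least three leaves. These are unique neighbors of $S$, but the ball contains only two nodes of $Y$. This proves the claim.

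Comparing the equations at $v(h_r)$ in $G$ and $G'$, we get $x(v(\bar h_r))=x(v(\bar h_r'))$ for every exchanged pair. But $x$ depends only on $G$. By \eqref{eq:far}, given $G$ and the earlier pairs, each pair is exchanged and violates this equality with probability at least $c-o(1)$, where $c=\delta_2/(2k\Delta)$. Hence $\Prob(\mathcal E)^2\le(1-c)^m+o(1)$, and $m$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
An \emph{assignment} gives each node of degree $d$ a vector $(x,y_1,\dots,y_d)\in\F^{d+1}$. Its profile counts the pairs $(x,y_h)$, as before. A pairing \emph{realizes} it if each $y_h$ equals the $x$-coordinate at $v(\bar h)$. By symmetry, the probability of this is a function $\phi(N)$ of the profile.

Let $Q_0$ be the law of the profile when the nodes choose independent uniform vectors in $\F^{d+1}$. Let $Q_1$ be its law when they choose in $C_d$. The expected number of kernel vectors with profile $N$ is $p^{\bar dn}Q_1(N)\phi(N)$. Now let $\mathbf x\in\F^V$ be uniform and independent of the pairing, and let $\mathbf N$ be its profile. Then $\Prob(\mathbf N=N)=p^{\bar dn}Q_0(N)\phi(N)$. So the quantity to be bounded is
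\begin{equation}\label{eq:LR}
\E\Big[\frac{Q_1(\mathbf N)}{Q_0(\mathbf N)}\ ;\ \|\mathbf N-\bar N\|\le\delta n\Big].
\end{equation}

\noindent\emph{Step 1: the ratio.}
Under either law the blocks $N_\alpha$ are independent, and each is a sum of $\rho_\alpha n$ independent copies of the contribution $\xi(x,y)$ of one node. Since $d\ge3$, each triple $(x,y_h,y_{h'})$ with $h\ne h'$ is uniform under both laws. So $\xi$ has the same mean and covariance under both.

Let $\Lambda_1\subseteq\Lambda_0$ be the lattices generated by the differences of the values of $\xi$ on $C_d$ and on $\F^{d+1}$, respectively. Define
\[
\sigma_{\alpha,a}(N)=\sum_{j,b}(b-\lambda a)N_\alpha(j,a,b)\in\F\qquad(a\in\F).
\]
Then $\sigma_{\alpha,a}(\xi(x,y))=[x=a]\,(\sum_hy_h-\lambda dx)$, so $Q_1$ is supported on $\{\sigma=0\}$. We claim that $\Lambda_1$ has index at most $p^p$ in $\Lambda_0$.

Let $\psi$ be a homomorphism from integer arrays to $\mathbb R/\Z$ that vanishes on $\Lambda_1$. Then $\psi\circ\xi$ is constant on $C_d$. For fixed $x=a$, it has the form $\sum_h\psi_h(y_h)$. Compare $(y_h,y_{h'})=(b+s,b')$ with $(b,b'+s)$, using a third coordinate to stay in $C_d$. This shows that $\psi_h(b+s)-\psi_h(b)$ depends on neither $h$ nor $b$. It is therefore an additive function $\chi_a(s)$, and $\psi=\sum_a\chi_a\circ\sigma_{\alpha,a}$ on $\Lambda_0$. Since characters separate points, every element of $\Lambda_0$ on which all $\sigma_{\alpha,a}$ vanish lies in $\Lambda_1$. This proves the claim.

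Apply Theorem~\ref{thm:LLT} to both laws. Their rate functions agree to second order at the common mean. So, for small $\delta$ and $\|N-\bar N\|\le\delta n$,
\[
\frac{Q_1(N)}{Q_0(N)}\le(1+C\delta+o(1))\ p^{p|\mathcal A|}\ [\sigma(N)=0]\ \exp\big(C\delta\|N-\bar N\|^2/n\big),
\]
where $C$ does not depend on $\delta$ or $n$. The expected number of loops is bounded, so $\E\mathbf N=\bar N+O(1)$. By the concentration bound of Theorem~\ref{thm:pairing}, the exponential factor has mean $1+O(\delta)$ at $N=\mathbf N$. Hence \eqref{eq:LR} is at most
$(1+C\delta+o(1))\,p^{p|\mathcal A|}\,(\Prob(\sigma(\mathbf N)=0)+O(\delta))$.
It remains to prove that $p^{p|\mathcal A|}\,\Prob(\sigma(\mathbf N)=0)\le p^{k_\lambda}+o(1)$.

\medskip\noindent\emph{Step 2: the congruences.}
Let $\omega$ be a primitive $p$-th root of unity. By orthogonality of characters,
\[
p^{p|\mathcal A|}\,\Prob(\sigma(\mathbf N)=0)=\sum_c\E\,\omega^{\sum_{\alpha,a}c_\alpha(a)\sigma_{\alpha,a}(\mathbf N)},
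\]
where $c$ ranges over all collections of functions $c_\alpha:\F\to\F$. Take a node of class $\alpha$ and value $a$, whose neighbors are distinct and have classes $\beta_h$ and values $b_h$. The terms of the exponent that involve $a$ are
\[
\Psi(a,b)=\sum_h\big(c_\alpha(a)(b_h-\lambda a)+c_{\beta_h}(b_h)\,a\big).
\]
Suppose that $\Psi(\cdot,b)$ is not constant, for some $\alpha$, some classes $\beta_h$ compatible with the types, and some $b$. A.a.s.\ there are $\Omega(n)$ nodes with this pattern of classes, at pairwise distance at least $3$. Condition on the pairing and average first over the values at these nodes. In absolute value we get a product of $\Omega(n)$ independent factors, each with the same mean, which is less than $1$. So such a $c$ contributes $o(1)$.

For every other $c$ we have $\Psi(a,b)=\Psi(0,b)$ identically. Put $\tilde c=c-c(0)$. Comparing $b=0$ with a vector that has a single nonzero entry $s$ gives $\tilde c_\alpha(a)s+\tilde c_\beta(s)a=0$, for all classes $\alpha=(i,d)$ and $\beta=(j,d')$ with $\hP_{ij}>0$. So $\tilde c_\alpha(a)=\mu_\alpha a$, with $\mu_\alpha=-\mu_\beta$. The case $b=0$ now reads
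\[
-\lambda d\mu_\alpha a^2+a\Big(\sum_hc_{\beta_h}(0)-\lambda d\,c_\alpha(0)\Big)=0\qquad\text{for all }a\in\F.
\]
Since $p>2$, both coefficients vanish. If $\lambda\ne0$, then $\mu=0$. If $\hP$ is aperiodic, a closed walk of odd length gives $\mu=0$ as well. Changing one $\beta_h$ within its community shows that $c_\beta(0)$ depends only on the community. The second coefficient then says that these constants form a vector of $\ker(\hP-\lambda I)$. So at most $p^{k_\lambda}$ collections $c$ remain, and each contributes at most $1$.
\end{proof}

\section{The eigenvalue zero}\label{sec:zero}
Lemma~\ref{lem:basic} gives no expansion at $\lambda=0$, where every independent set is a $0$-forest. Here we use the randomness of $G$. Assume that $\hP$ is aperiodic and that all communities have the same degree distribution, with generating function $f$. This includes the case $k=1$. Following~\cite{BLS11}, put $\hat f=f'/f'(1)$ and
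\[
\Phi(a)=f(1-a)+af'(1-a)+f\big(1-\hat f(1-a)\big)-1 .
\]
Note that $\Phi(0)=\Phi(1)=0$. It is known that $\frac1n\dim\ker W\to\max_{[0,1]}\Phi$ in probability: the maximum is the spectral atom at $0$ of the limit tree~\cite{BLS11}, and atoms converge when degrees are bounded~\cite{ATV13}. So the kernel has linear dimension if $\Phi$ is positive somewhere.

\begin{theorem}\label{thm:zero}
If $\Phi<0$ on $(0,1)$, then $G$ is a.a.s.\ $(0,\eta)$-expanding for some $\eta>0$, and a.a.s.\ every vector in $\ker W$ is stepwise. In particular, for $k=1$ the adjacency matrix is a.a.s.\ invertible.
\end{theorem}
\begin{proof}
We build a nearly perfect fractional matching that uses almost every edge, and deduce expansion from it.

\medskip\noindent\emph{Step 1: a fractional matching.}
For $z>0$ consider the equations
\[
Y(\bar h)=\Big(z+\sum_{g\ne h:\ v(g)=v(h)}Y(g)\Big)^{-1}.
\]
On vectors with entries in $[(z+\Delta/z)^{-1},z^{-1}]$, the right side is a contraction for the maximum norm of $\log Y$, with ratio at most $\Delta/(\Delta+z^2)$. So there is a unique solution, and $Y(h)$ is a uniform limit of functions of $B_R(h)$. When classes are ignored, a random branch is a Galton--Watson tree with offspring generating function $\hat f$. By (T2), the values $Y(h)$ at a random node converge to independent copies of one random variable $Y_z$. So do the two values on a random edge. The weights
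\[
w(h)=\frac{Y(h)Y(\bar h)}{1+Y(h)Y(\bar h)}=\frac{Y(h)}{z+\sum_{g:\,v(g)=v(h)}Y(g)}
\]
satisfy $w(h)=w(\bar h)$, and their sum at each node is at most $1$.

Let $z\to0$ along a sequence for which the limit law of $(Y(h),Y(\bar h),w(h))_{v(h)=o}$ converges, allowing the value $\infty$. In the limit the $Y(h)$ are still independent, and $Y(\bar h)=1/\sum_{g\ne h}Y(g)$. So $a=\Prob(Y(h)=\infty)$ and $b=\Prob(Y(h)=0)$ satisfy $b=1-\hat f(1-a)$, which forces $a<1$. The symmetry between $h$ and $\bar h$ gives
\[
\E\sum_hw(h)\,[Y(h)=\infty,\ Y(\bar h)=0]=\E\sum_hw(h)\,[Y(h)=0,\ Y(\bar h)=\infty].
\]
The sum on the left is $1$ if at least two of the $Y(h)$ are infinite, and $0$ otherwise. The sum on the right is at most $1$, and vanishes unless all the $Y(h)$ are zero. Thus $1-f(1-a)-af'(1-a)\le f(b)$, that is, $\Phi(a)\ge0$. Hence $a=b=0$.

We conclude two things about the limits as $n\to\infty$, along our sequence of $z$. First, the mean uncovered weight $u(z)=\E[1-\sum_hw(h)]$ tends to $0$. Second, for each $\varepsilon>0$ there is $w_0>0$ such that, for all small $z$, the fraction of edges with weight below $w_0$ is at most $\varepsilon$.

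\medskip\noindent\emph{Step 2: independent sets expand.}
We claim that, for some $\eta>0$ and all large $n$, every independent set $I$ of a simple typical pairing has $|\partial I|\ge(1+\eta)|I|$. Otherwise there is a sequence of nonempty independent sets with $|\partial I|\le(1+o(1))|I|$. Since $I\cup\partial I$ spans at least $3|I|$ edges, (T1) gives $|I|>\delta_1n$.

Let $E'$ be the set of edges that meet $\partial I$ and avoid $I$. The edges at $I$ have total weight at least $|I|-(u(z)+o(1))n$, and those at $\partial I$ have total weight at most $|\partial I|$. So $E'$ has weight at most $(u(z)+o(1))n$, and $|E'|\le(\varepsilon\Delta+u(z)/w_0+o(1))n$. Letting $z\to0$ and then $\varepsilon\to0$ gives $|E'|=o(n)$.

Color $I$ by $+1$, $\partial I$ by $-1$, and the other nodes by $0$. On all but $o(n)$ edges the two colors add up to zero. Pass to a subsequence along which the color statistics converge. Let $H_1$ be the limiting entropy of the color of $o$ given its class, and $H_2$ that of the color of $v(\rh)$ given the type. Then (T3) gives $H_1\ge\bar dH_2/2$. Conditioning also on the class of $v(\rh)$ gives $\bar dH_2\ge3H_1$. So $H_2=0$. Hence each community asymptotically has one color, and these colors are opposite whenever $\hP_{ij}>0$. By aperiodicity they are all $0$, which contradicts $|I|>\delta_1n$.

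\medskip\noindent\emph{Step 3: forests expand.}
Each component of a $0$-forest $S$ is a singular tree, so it has no perfect matching. By Hall's theorem it contains an independent set with fewer neighbors in the tree than elements. The union $I$ of these sets is independent, $|I|\ge c(S)$, and $|\partial I|\le|\partial S|+|I|-c(S)$. By Step 2, $|\partial S|\ge(1+\eta)c(S)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{remark}[Checking the criterion]
The hypothesis holds if $f''$ is log-concave on $(0,1)$, a condition that also appears in~\cite{BLS11}. Indeed, $\Phi'(a)=f''(1-a)(T(a)-a)$ with $T(a)=\hat f(1-\hat f(1-a))$. The function $T'(a)=\hat f'(1-\hat f(1-a))\,\hat f'(1-a)$ is then log-concave, and it vanishes at $0$ and $1$. So $T(a)-a$, which is zero at both ends, is first negative and then positive. Hence $\Phi<0$ on $(0,1)$.

Furthermore, $s^2(\log f'')''(s)$ is the variance minus the mean of a random variable with values in $[\dmin-2,\Delta-2]$. So every distribution with $(\Delta-\dmin)^2\le4(\dmin-2)$ qualifies, for instance every distribution on $\{3,4,5\}$ or on $\{4,6\}$. In the latter case, two communities are recovered exactly even when each node has half of its neighbors in each of them.
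\end{remark}

\section{Very unequal degrees}\label{sec:neg}
The hypothesis of Theorem~\ref{thm:rec} cannot simply be dropped. Take two communities of equal size, with $3/5$ of each node's edges inside its own. In each community, half of the volume sits on nodes of degree $5$, and half on \emph{hubs} of degree $\Delta$, a multiple of $5$.

\begin{theorem}\label{thm:neg}
If $\Delta$ is a large enough constant, then a.a.s.\ $G$ has $2^{\Omega(n)}$ partitions with the same lumped matrix and class sizes as the hidden one. Hence, if the nodes are presented in random order, every algorithm recovers the partition with probability $o(1)$.
\end{theorem}
\begin{proof}
Call an edge \emph{loose} if it joins two nodes of degree $5$ in the same community, and their other eight edges lead to hubs. Each endpoint then has two edges to the hubs of each community. So moving both endpoints to the other community affects only the constraints at hubs.

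Let there be $m_i$ loose edges in $V_i$, and put $m=m_1+m_2$. Let hub $v$ have $r_i(v)$ edges to endpoints of loose edges in $V_i$, and put $r=r_1+r_2$. There are at most $5n/\Delta$ hubs. Under the limit law, a node of degree $5$ lies on a loose edge with probability $3\cdot2^{-9}$. Also, $r_1(v)-r_2(v)$ is a sum of $\Delta$ independent terms bounded by $1$. Its mean is zero, because its sum over the hubs of a community is $4(m_1-m_2)$, and the model is symmetric. So by (T2), a.a.s.
\[
m\ge2^{-10}n,\qquad m_1=m/2+o(n),\qquad\sum_v|r_1(v)-r_2(v)|\le6n/\sqrt\Delta .
\]

Condition on the loose edges and on all pairs that avoid their endpoints. A \emph{wiring} sends each of the $8m$ remaining half-edges of these endpoints to a hub of the prescribed community, so that hub $v$ receives $r(v)$ of them. For a wiring, let $Z$ count the ways of placing $m_1$ loose edges in $V_1$ and the others in $V_2$ that reproduce all the numbers $r_1(v)$. Each way gives a partition as in the statement.

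The actual wiring is uniform among those for which the true placement is counted. All placements are symmetric, so the actual law of $Z$ is the size-biased version of its law under a uniform wiring. Hence $\Prob(Z\le s)\le s/\bar Z$, where $\bar Z$ is the mean under a uniform wiring. Using $\binom r{r_1}\ge2^{r-|r_1-r_2|}/(r+1)$ and $\sum_vr(v)=8m$, we get
\[
\bar Z=\binom m{m_1}\binom{4m}{4m_1}^{-2}\prod_v\binom{r(v)}{r_1(v)}\ \ge\ 2^{m-o(n)}\prod_v\frac{2^{-|r_1(v)-r_2(v)|}}{\Delta+1}.
\]
For large $\Delta$ this is $2^{\Omega(n)}$, so a.a.s.\ $Z\ge\bar Z^{1/2}=2^{\Omega(n)}$. Given the graph with its nodes in random order, all these partitions are equally likely to be the hidden one.
\end{proof}

\section{Discussion and Outlook}\label{sec:out}
In a random volume-regular graph, the power method carries more information than the leading eigenvectors do. Given enough rounds, what decides whether a stepwise eigenvector can be isolated is the expansion of $\lambda$-forests, rather than the position of $\lambda$ in the spectrum.

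\paragraph{What is not covered.}
We do not settle the borderline case, in which the least ratio $|\partial S|/c(S)$ tends to $1$. For $\lambda\ne0$, our explicit condition on the degrees is sufficient, but we do not claim that it is necessary. The compactness argument gives no rate for the failure probability, and it requires bounded degrees.

\paragraph{Outlook.}
It would be interesting to know how many rounds are needed when the stepwise eigenvalues lie in the bulk. It is also natural to ask what happens between Theorems~\ref{thm:rec} and~\ref{thm:neg}, where the partition may be unique although its eigenspace has linear dimension.

\appendix
\section*{Appendix}
\section{Useful results}

\begin{theorem}[Pairing model; see~\cite{Wor99}]\label{thm:pairing}
The pairing is simple with probability bounded away from $0$, and conditionally on this it gives the uniform simple graph. The expected number of cycles of each fixed length is bounded. Let $Z$ be a function of the pairing and of $n$ further independent variables, which changes by $O(1)$ when two pairs are switched or one variable is changed. Then $\Prob(|Z-\E Z|\ge s\sqrt n)\le2e^{-cs^2}$ for a constant $c>0$.
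\end{theorem}

These are the standard facts for one uniform matching, ordinary or bipartite, applied to the independent matchings between pairs of communities. The last one is Azuma's inequality.

\begin{theorem}[Local limit theorem with tilting; see~\cite{Ric58,BR76}]\label{thm:LLT}
Let $S_m$ be a sum of $m$ independent copies of a finitely supported integer vector $\xi$ with mean $\mu$. Let $\Lambda$, of rank $r$, be the lattice generated by the differences of its values, and let $\xi_0$ be one of its values. There is $\delta>0$ such that, uniformly over $N\in m\xi_0+\Lambda$ with $\|N/m-\mu\|\le\delta$,
\[
\Prob(S_m=N)=(1+o(1))\,\frac{\mathrm{covol}(\Lambda)}{(2\pi m)^{r/2}\sqrt{\det\Sigma(N/m)}}\ e^{-mI(N/m)}.
\]
Here $\Sigma(z)$ is the covariance, on the span of $\Lambda$, of the exponential tilt of $\xi$ with mean $z$, and $I$ is the Cram\'er rate function. Both are analytic near $\mu$ on the affine hull of the support. At $\mu$, the function $I$ and its gradient vanish, and its Hessian is $\Sigma(\mu)^{-1}$.
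\end{theorem}

\begin{theorem}[Littlewood--Offord--Erd\H{o}s~\cite{Erd45}]\label{thm:LO}
A sum of $m$ nonzero reals with independent uniform signs takes any given value with probability $O(m^{-1/2})$.
\end{theorem}

\begin{lemma}[Good primes]\label{lem:primes}
Let $\lambda$ be algebraic, and fix finitely many nonzero elements of $\Z[\lambda]$. For infinitely many primes $p$, some ring homomorphism $\Z[\lambda]\to\F_p$ keeps them all nonzero.
\end{lemma}
\begin{proof}
By Gauss's lemma, $\Z[\lambda]\cong\Z[z]/(q)$, where $q$ is the primitive minimal polynomial of $\lambda$. By Schur's theorem, a nonconstant integer polynomial has a root modulo infinitely many primes, and each root gives a homomorphism. A nonzero element of $\Z[\lambda]$ divides a nonzero integer, so it is sent to zero for only finitely many $p$.
\end{proof}

\end{document}
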